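# Pricing and Intervention in Slotted-Aloha with Private Valuations: The Minimax Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users of a slotted-Aloha channel can be restrained by charging them (*pricing*) or by threatening to jam their acknowledgments (*intervention*). For weighted logarithmic utilities and perfect monitoring, Canzian, Xiao, Zorzi and van der Schaar showed that intervention attains the maximum social welfare, while the best linear pricing loses one nat per unit of weight. Their designer knows the weights. We determine the smallest worst-case loss of any truthful combination of the two instruments when the weights are private and payments are not refunded.

If the weights of the $n$ users lie in $[1,K]$, this loss is an explicit function $\ell(K)<1$, up to an error of at most $5K/n$. In the many-user limit, payments are useless exactly when $K\le K_0\approx2.537$. If the weights are unbounded, intervention alone loses $\ln n+1-o(1)$, and the best combination loses
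$$1-\frac{2\pi^2}{(\ln n+3\ln\ln n)^2}+O\!\left(\frac1{\ln^3n}\right).$$
The loss of linear pricing is then asymptotically unavoidable. Our schemes assume perfect monitoring, but the lower bounds do not.

## I. Introduction

A user of a random access channel gains by transmitting more often, and all the other users bear the cost. A protocol for selfish users therefore needs an incentive scheme. One option is to charge for transmissions. Another, due to Park and van der Schaar [2], [3], is to install a device that degrades the service of users who exceed a target rate.

Canzian et al. [1] compare these options for slotted-Aloha. User $i$ values a throughput $T_i$ at $\theta_i\ln T_i$, and payments are subtracted from the social welfare. Under perfect monitoring both schemes induce the optimal transmission probabilities. Intervention does so at no cost, because its threat is never carried out. Linear pricing collects $\sum_i\theta_i$, which costs as much welfare as dividing every throughput by $e$.

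Both schemes are tuned to the valuations $\theta_i$, which [1] suggests collecting from the users. However, a selfish user can lie. Under the intervention scheme of [1], a higher declared valuation buys a higher throughput for free. We ask how much of the welfare lost by linear pricing can be recovered once the valuations must be elicited, allowing arbitrary nonlinear prices and arbitrary intervention.

Private information was brought into the intervention framework in [4], which gives conditions for attaining the optimum without money and applies them to flow control. Mechanisms whose payments count as waste were studied by Hartline and Roughgarden [5]. They characterize the optimal mechanism for a given prior through inverse hazard rates, and prove a tight logarithmic ratio between the welfare with and without the waste. Ezra, Schoepflin and Shaulker [6] extend this ratio to nonnegative concave valuations for divisible goods. Such ratios do not apply here, since the utilities are negative and unbounded below.

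The closest upper bound is due to Cole, Gkatzelis and Goel [7]. They discard resources in place of Vickrey–Clarke–Groves payments and leave each agent at least $1/e$ of its proportionally fair value. Our Proposition 4 is an Aloha counterpart of that guarantee. Our main results improve on the constant and show that the improvement is optimal.

We use three known ideas: Myerson's payment formula [8], the inverse hazard rates of [5], and the pairing of an equalizing mechanism with a least favorable prior, which Bergemann, Heumann and Morris [9] use for profit guarantees in nonlinear pricing. In addition, our constant $2\pi^2$ arises from the same kind of integral as in de Bruijn's work [10] on Carleman's inequality with $n$ terms, whose best constant is $e(1-2\pi^2/\ln^2n+O(\ln^{-3}n))$.

The paper has two parts. In the first, the valuations lie in $[1,K]$, and we solve the many-user minimax problem for every $K$. For $K>K_0$ the optimal scheme consists of a free allowance, a rising marginal price, and a cap enforced by intervention. In the second part the valuations are unbounded, and we find the minimax loss up to $O(\ln^{-3}n)$.

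Table I collects the results. Our schemes are deterministic, use no prior, and make truthful reporting a dominant strategy. The lower bounds in the last row also hold for randomized schemes and Bayesian equilibria under suitable i.i.d. priors known to the designer.

**Table I.** Worst-case welfare loss per unit of valuation.

| Scheme | Known valuations [1] | Private, in $[1,K]$, $n\to\infty$ | Private, unbounded |
|---|---|---|---|
| Linear pricing, given $\sum_i\theta_i$ | $1$ | $1$ | $1$ |
| Intervention alone | $0$ | $\ell^I(K)$, Eq. (7) | $\ln n+(n-1)\ln\frac n{n-1}$ |
| Best combination | $0$ | $\ell(K)$, Eq. (9) | $1-\frac{2\pi^2}{(\ln n+3\ln\ln n)^2}+O(\ln^{-3}n)$ |

Section II recalls the channel model. Section III states the design problem and two general bounds. Sections IV and V treat bounded and unbounded valuations, and Section VI concludes. The longer proofs are in the appendices.

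## II. System model

We use the model of [1]. There are $n\ge2$ backlogged users. User $i$ transmits independently in each slot with a fixed probability $p_i$, and so succeeds with probability
$$T_i(p)=p_i\prod_{j\ne i}(1-p_j).$$
If its acknowledgments are jammed with probability $f_i$ and it pays $P_i\ge0$, its utility is
$$U_i=\theta_i\ln\big[(1-f_i)T_i(p)\big]-P_i.$$
The social welfare is $U=\sum_iU_i$. As in [1], the money collected does not return to the users.

Write $S=\sum_i\theta_i$ and $w_i=\theta_i/S$. Since
$$\sum_i\theta_i\ln T_i(p)=\sum_i\big[\theta_i\ln p_i+(S-\theta_i)\ln(1-p_i)\big],$$
the welfare is largest for $p=w$ and $f=P=0$. Its maximum is
$$U^*(\theta)=\sum_i\theta_i\ln\theta_i-S\ln S-S+S\sum_ib(w_i),\tag{1}$$
where, for $0\le w\le1$,
$$b(w)=w+(1-w)\ln(1-w)=\sum_{k\ge2}\frac{w^k}{k(k-1)}\in[0,w^2].\tag{2}$$

## III. Game model and design problem formulation

Each user privately knows its valuation $\theta_i\in\Theta$. We consider $\Theta=[1,K]$ with $K>1$, and $\Theta=(0,\infty)$, which we denote by $K=\infty$. Any other compact interval of positive valuations reduces to $[1,K]$ by a change of the unit of money.

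A *scheme* maps the users' reports to an outcome $(p,f,P)$. It may draw the outcome at random before transmission starts, in which case utilities are expectations over the draw. We assume that schemes are measurable and that expected utilities are finite.

With perfect monitoring, the target $p_i$ can be enforced by the affine rule of [1, Lemma 2]. If user $i$ adopts $p_i'>p_i$, the device multiplies its throughput by $\max\{0,2-p_i'/p_i\}$. Since $p_i'(2-p_i'/p_i)\le p_i$, obeying is optimal for every valuation and after every report. Hence only the reports need attention.

A scheme is *truthful* if reporting one's valuation is a dominant strategy. Its *loss* is
$$\sup_{\theta\in\Theta^n}\frac{U^*(\theta)-U(\theta)}{S}.$$
A loss of $\ell$ is equivalent to dividing all the optimal throughputs by $e^\ell$. The design problem is to find two quantities:

- $L(n,K)$, the infimum of the loss over all truthful schemes;
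- $L^I(n,K)$, the infimum over truthful schemes that use intervention alone, that is, with $P\equiv0$.

The linear pricing of [1] must be given $S$, and has loss $1$ at every profile.

### A. Upper bounds from share rules

A *share rule* assigns to each $\theta\in(0,\infty)^n$ positive shares $x_1,\dots,x_n$ with sum $1$. Write $x_i(t)$ for the share of user $i$ when it reports $t$ and the other reports are fixed. We require $x_i(t)$ to be nondecreasing and $\ln x_i(t)$ to be integrable near $0$. The associated scheme is
$$p_i=1-e^{-x_i},\qquad f_i=0,\qquad P_i=\int_0^{\theta_i}\ln\frac{T_i(\theta_i)}{T_i(t)}\,dt\ge0,$$
where $T_i(t)=(e^{x_i(t)}-1)/e$ is the throughput that results from the report $t$.

Let $g$ be a nondecreasing positive function on $(0,\infty)$ that is bounded away from zero. We define its *regret* by
$$R(t)=g(t)+\int_0^t\ln\frac{s}{g(s)}\,ds .$$

**Lemma 1.** *The scheme associated with a share rule is truthful, and*
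$$U_i\ge\int_0^{\theta_i}\Big[\ln x_i(t)-1+\frac{x_i(t)}2\Big]dt.\tag{3}$$
*Moreover, for every $g$ as above, with $G=\sum_jg(\theta_j)$,*
$$U^*-U\le\sum_i\big[R(\theta_i)+Sb(w_i)-\Delta_i\big],\qquad \Delta_i=\int_0^{\theta_i}\Big[\ln\frac{x_i(t)}{g(t)/G}+\frac{x_i(t)}2\Big]dt.\tag{4}$$

*Proof.* A report $r$ gives user $i$ the utility
$$\int_0^{\theta_i}\ln T_i(t)\,dt-\int_r^{\theta_i}\ln\frac{T_i(t)}{T_i(r)}\,dt.$$
The last integral is nonnegative by monotonicity and vanishes at $r=\theta_i$. This proves truthfulness, and (3) follows from $e^x-1\ge xe^{x/2}$. By (1) and (3),
$$U^*-U\le\sum_i\Big[\theta_i\ln\theta_i-\int_0^{\theta_i}\ln g(t)\,dt+Sb(w_i)-\Delta_i\Big]+S\ln\frac GS .$$
The inequality $S\ln(G/S)\le G-S$ now gives (4). ∎

### B. Lower bounds from priors

Let the valuations be i.i.d. with a distribution $F$ on $[1,K]$ whose support contains $1$. Write $\xi$ for one such valuation and $\mu=\mathbb E\xi$.

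Call a scheme *$F$-truthful* if no valuation in the support gains by reporting another one in the support, on average over the other users' truthful reports. Every truthful scheme is $F$-truthful. So is the outcome of a Bayesian equilibrium of any protocol, whatever its monitoring technology, because a user can always imitate the behavior of another valuation.

Let $X_i(t)$ and $V_i(t)$ be the expectations of $\ln[(1-f_i)T_i]$ and of $U_i$, given $\theta_i=t$. For $t,t'$ in the support, $F$-truthfulness and $P_i\ge0$ give
$$V_i(t')-V_i(t)\le(t'-t)X_i(t'),\qquad V_i(1)\le X_i(1).\tag{5}$$

**Lemma 2.** *Let $g:[1,K]\to(0,K]$ satisfy $\mathbb Eg(\xi)=\mu$. Suppose that a scheme satisfies $\mathbb EV_i(\xi)\le\mathbb E[g(\xi)X_i(\xi)]$ for every $i$. Then*
$$\frac{\mathbb E[U^*-U]}{\mathbb ES}\ge\frac{\mathbb E[\xi\ln\xi-g(\xi)\ln g(\xi)]}{\mu}-\frac{\mathbb E[\xi^2+4g(\xi)^2]}{n\mu^2}.\tag{6}$$
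*The last fraction is at most $5K/n$.*

*Proof.* See Appendix A. ∎

The left side of (6) never exceeds the loss of the scheme.

## IV. Bounded valuations

Let $\varphi(r)=r-1-\ln r$, and define
$$m=\frac{K\ln K}{K-1}\in(1,K),\qquad\ell^I(K)=\varphi(m).\tag{7}$$

The function $\ln K-(K-1)^2/K$ vanishes at $1$, has derivative $(1+K-K^2)/K^2$, and tends to $-\infty$. It therefore has exactly one root $K_0>1$, with $K_0\approx2.537$. Moreover, $K-1\le m$ if and only if $K\le K_0$.

### A. Intervention design

**Proposition 1.** *For $n\ge2$ and $1<K<\infty$,*
$$\ell^I(K)-\frac{5K}n\le L^I(n,K)\le\ell^I(K)+\frac Kn.$$
*If $K\le K_0$, the same bounds hold for $L(n,K)$.*

*Proof.* Take $g\equiv m$. The regret $R(t)=t\ln(t/m)-t+m$ is convex. It equals $\ell^I(K)t$ at $t=1$, and also at $t=K$ because $m-m/K=\ln K$. Hence $R(t)\le\ell^I(K)t$ on $[1,K]$.

Equal shares require no payments and have $\Delta_i\ge0$. Also,
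$$\sum_ib(w_i)\le\max_iw_i\le K/n.\tag{8}$$
So (4) gives the upper bound.

For the lower bound, let $F$ be the distribution on $\{1,K\}$ with mean $m$, and let $q=\Pr(\xi=K)$. Put $\delta=X_i(K)-X_i(1)$. By (5), $\delta\ge0$ and
$$\mathbb EV_i(\xi)\le X_i(1)+q(K-1)X_i(K)=mX_i(1)+q(K-1)\delta .$$
On the other hand, $\mathbb E[g(\xi)X_i(\xi)]=mX_i(1)+qm\delta$.

Thus Lemma 2 applies whenever $K-1\le m$. It also applies to every $F$-truthful scheme without payments, since such a scheme must have $\delta=0$. Finally,
$$\mathbb E[\xi\ln\xi]-m\ln m=\mathbb ER(\xi)=\ell^I(K)\,m.\qquad∎$$

### B. Joint pricing and intervention design

The function
$$A(r)=\Big(1+\frac1r\Big)\ln(1+r)-\ln r-1$$
has derivative $-r^{-2}\ln(1+r)$ and decreases from $+\infty$ to $-1$. For $0<\ell<1$, define $\alpha>0$, $\beta>1$ and a positive function $D$ by
$$A(\alpha)=\ell,\qquad\varphi(\beta)=\ell,\qquad D(r)=r-\ln r-\ell.$$
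The minimax loss is determined by the equation
$$\boxed{\;\ln K=\ln(1+\alpha)+\int_\alpha^\beta\frac{dr}{r-\ln r-\ell}\;}\tag{9}$$

**Lemma 3.** *Let $\ell_0=\ell^I(K_0)\approx0.107$. Eq. (9) defines an increasing bijection between $\ell\in[\ell_0,1)$ and $K\in[K_0,\infty)$. For $K>K_0$ we have $e^{-\ell}<\alpha<\beta$.*

*Proof.* See Appendix B. ∎

For $K\ge K_0$, let $\ell(K)$ be this solution of (9). For $K\le K_0$, let $\ell(K)=\ell^I(K)$.

Now fix $K>K_0$, and put $\ell=\ell(K)$ and $\tau=K/(1+\alpha)$. Define $\psi$ on $[1,\tau]$ by
$$\ln t=\int_{\psi(t)}^\beta\frac{dr}{D(r)}.$$
Then $t\psi'=-D(\psi)$, and by (9) the function $\psi$ decreases from $\beta$ to $\alpha$. We give a user who reports $t$ the weight
$$g(t)=\begin{cases}\beta&0<t\le1,\\ t\,\psi(t)&1\le t\le\tau,\\ \alpha\tau=K-\tau&t\ge\tau.\end{cases}\tag{10}$$

**Lemma 4.** *The function $g$ is continuous, strictly increasing on $[1,\tau]$, and smaller than $K$. The ratio $g(t)/t$ is decreasing. The regret satisfies $R(t)\le\ell t$ on $[1,K]$, with equality on $[1,\tau]\cup\{K\}$, and $R(t)\le\beta$ on $(0,1]$.*

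*Proof.* On $[1,\tau]$ we have
$$g'=\psi-D(\psi)=\ell+\ln\psi\ge\ell+\ln\alpha>0.$$
The claims about $g$ follow.

On $(0,1]$ the integrand in the definition of $R$ is negative, so $R\le\beta$. Next, $R(1)=\varphi(\beta)=\ell$, and $R'=g'-\ln\psi=\ell$ on $[1,\tau]$. Finally,
$$R(K)-R(\tau)=\int_\tau^{(1+\alpha)\tau}\ln\frac s{\alpha\tau}\,ds=\alpha\tau A(\alpha)=\ell(K-\tau),$$
and $R$ is convex on $[\tau,K]$. ∎

The least favorable prior is the one whose inverse hazard rate on $(1,\tau)$ is $g$. Its tail $\bar F(t)=\Pr(\xi>t)$ is
$$\bar F(t)=\Big(1-\frac1\beta\Big)\exp\Big(-\int_1^{\min\{t,\tau\}}\frac{ds}{g(s)}\Big)\quad(1\le t<K),\qquad\bar F(K)=0.\tag{11}$$

**Proposition 2.** *For $n\ge2$ and $1<K<\infty$,*
$$\ell(K)-\frac{5K}n\le L(n,K)\le\ell(K)+\frac Kn.$$
*For $K>K_0$, the shares $x_i=g(\theta_i)/\sum_jg(\theta_j)$ achieve the upper bound. Under the prior (11), every $F$-truthful scheme satisfies (6), and the first term on its right side equals $\ell(K)$.*

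*Proof.* Proposition 1 covers $K\le K_0$, so let $K>K_0$.

For $t\le\theta_i$ the stated rule has $x_i(t)\ge g(t)/G$, so $\Delta_i\ge0$. The upper bound follows from (4), (8) and Lemma 4.

The prior (11) has mass $1/\beta$ at $1$, density $\bar F/g$ on $(1,\tau)$, and mass $\bar F(\tau)$ at $K$. Since $g(1)=\beta$ and $g(K)=K-\tau$, every bounded measurable $X$ satisfies
$$\mathbb E[g(\xi)X(\xi)]=X(1)+\int_1^\tau X(t)\bar F(t)\,dt+(K-\tau)\bar F(\tau)X(K).\tag{12}$$
Taking $X\equiv1$ gives $\mathbb Eg(\xi)=\mu$. Taking $X=\ln g$ gives $\mathbb E[g(\xi)\ln g(\xi)]=\mathbb E\int_0^\xi\ln g(t)\,dt$. As $R(t)=\ell t$ on the support,
$$\mathbb E[\xi\ln\xi-g(\xi)\ln g(\xi)]=\mathbb ER(\xi)=\ell\mu.\tag{13}$$

Consider an $F$-truthful scheme. For $t<t'$ in the support, applying (5) in both directions gives
$$(t'-t)X_i(t)\le V_i(t')-V_i(t)\le(t'-t)X_i(t').$$
Hence $X_i$ is nondecreasing and $V_i(t)=V_i(1)+\int_1^tX_i(s)\,ds$ on $[1,\tau]$. We also have $V_i(1)\le X_i(1)$ and $V_i(K)\le V_i(\tau)+(K-\tau)X_i(K)$.

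Therefore $\mathbb EV_i(\xi)$ is at most the right side of (12) with $X=X_i$. Lemma 2 and (13) complete the proof. ∎

**Corollary 1.** *For fixed $1<K<\infty$, the limits of $L(n,K)$ and $L^I(n,K)$ as $n\to\infty$ coincide if and only if $K\le K_0$.*

*Proof.* The limits are $\ell(K)$ and $\ell^I(K)$, which agree for $K\le K_0$. For $K>K_0$, the variable $g(\xi)$ is not constant under (11). By (13), Jensen's inequality, and the bound $\mu\ln(m/\mu)\le m-\mu$,
$$\ell(K)\mu<\mathbb E[\xi\ln\xi]-\mu\ln\mu\le\mathbb E\Big[\xi\ln\frac\xi m-\xi+m\Big]\le\ell^I(K)\mu.$$
The last step is the regret bound in the proof of Proposition 1. ∎

### C. Comparison and numerical values

Table II lists rounded values obtained from (7) and (9).

**Table II.** Losses in the many-user limit.

| $K$ | 2.54 | 4.76 | 19.6 | 340 |
|---|---|---|---|---|
| Linear pricing | 1 | 1 | 1 | 1 |
| Intervention alone | 0.11 | 0.29 | 0.99 | 3.1 |
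| Best combination | 0.11 | 0.25 | 0.50 | 0.75 |

Intervention alone is optimal up to $K_0$. It remains better than linear pricing up to $K\approx19.8$, and is worse beyond that point. Where these two schemes tie, the best combination loses about half as much as either.

The optimal scheme can be read as a tariff. As $n\to\infty$, a user's payment tends to $\int_1^{\theta_i}(t/g(t))\,dg(t)$. The user thus receives weight $\beta$ for free and buys more at a marginal price that rises from $1/\beta$ to $1/\alpha$. The intervention device stops it at weight $K-\tau$. For $K\approx19.6$, the allowance is about $2.4$ and the cap about $9.0$.

## V. Unbounded valuations

### A. Intervention design

**Proposition 3.** *For $n\ge2$, $L^I(n,\infty)=\ln n+(n-1)\ln\frac n{n-1}$.*

*Proof.* Call the right side $c_n$. The constant choice $p_i=1/n$ gives $U=-c_nS$. Since $U^*\le0$, its loss is at most $c_n$.

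Conversely, $U^*(1,\dots,1)=-nc_n$. So at this profile some user $i$ has expected log-throughput at most $-c_n$. In a truthful scheme without payments, this quantity cannot depend on the report of user $i$. Let $\theta_i\to\infty$ with the other valuations fixed. Then $U\le-c_n\theta_i$, while $\theta_i/S\to1$ and $U^*/S\to0$. ∎

### B. Joint pricing and intervention design

The welfare of linear pricing can be matched without knowing anything about the valuations.

**Proposition 4.** *For $n\ge2$, the share rule $x_i=w_i$ has loss at most $1$.*

*Proof.* With $s=S-\theta_i$, we have $x_i(t)=t/(t+s)$ and
$$\int_0^{\theta_i}\ln\frac t{t+s}\,dt=\theta_i\ln w_i+(S-\theta_i)\ln(1-w_i).$$
These terms sum to $U^*$, so (3) gives $U\ge U^*-S$. ∎

To find how much better one can do, we need the behavior of the solution of Section IV for large $K$.

**Lemma 5.** *There are absolute constants $c,C>0$ and $M>1$ such that the following hold for all sufficiently large $K$.*

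1. *$\left|\ell(K)-1+2\pi^2/\ln^2K\right|\le C/\ln^3K$.*
2. *The prior (11) has $\mu\ge c\ln^3K$ and $\mathbb E[\xi^2+4g(\xi)^2]\le CK$.*
3. *We have $K/M<\tau$. Moreover, $g(t)\le1.01\,t$ for $t\ge M$, and $g(t)\ge0.99\,t$ for $t\le K/M$.*

*Proof.* See Appendix C. ∎

**Proposition 5.** *As $n\to\infty$,*
$$L(n,\infty)=1-\frac{2\pi^2}{(\ln n+3\ln\ln n)^2}+O\!\left(\frac1{\ln^3n}\right).$$
*A share rule achieves the upper bound. The lower bound holds for the ratio $\mathbb E[U^*-U]/\mathbb ES$ of every $F$-truthful scheme, where $F$ is the prior (11) with $K=n\ln^3n$.*

*Proof.* See Appendix D. ∎

### C. Comparison

With unbounded private valuations, the loss of intervention alone grows without limit. Payments keep the loss at most $1$, and no truthful combination of the two instruments improves this constant in the limit.

Proposition 5 says that $n$ users with unbounded valuations are as hard to serve as a large population with $K=n\ln^3n$, up to $O(\ln^{-3}n)$. This does not follow from the bounds $K/n$ and $5K/n$ in Proposition 2, which diverge at that scale.

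The difficulty is that a few users may hold most of the total valuation, so the terms $Sb(w_i)$ in (4) matter. Appendix D offsets them with two gains that a large user enjoys. A lower report would reduce the clearing price, and this reduces its payment. Its packets also never collide with each other, which is the source of the term $x_i/2$ in (3).

## VI. Conclusions

We have determined how far the pricing scheme of [1] can be improved when the valuations are private. For valuations in $[1,K]$ and many users, its loss of $1$ can be reduced to $\ell(K)$ and no further. For unbounded valuations, the largest possible reduction is $(2\pi^2+o(1))/\ln^2n$. The advantage of intervention found in [1] thus depends on knowing the valuations, or at least knowing that they are not too dispersed.

The lower bounds use the fact that payments are nonnegative, so they do not cover schemes that redistribute money. The matching schemes use perfect monitoring. We have not determined the exact minimax loss for small $n$, or the additional loss caused by monitoring noise.

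## Appendix A: Proof of Lemma 2

Put $g_i=g(\theta_i)$, $G=\sum_ig_i$, $Q=\sum_ig_i^2$ and $\nu=n\mu=\mathbb ES=\mathbb EG$. The hypothesis and the definition of $U^*$ give
$$\mathbb EU\le\mathbb E\sum_ig_i\ln\big[(1-f_i)T_i\big]\le\mathbb EU^*(g_1,\dots,g_n).$$
By (1), (2) and the convexity of $G\ln G$,
$$\mathbb EU\le n\,\mathbb E[g(\xi)\ln g(\xi)]-\nu\ln\nu-\nu+\mathbb E[Q/G].$$

If $G\ge\nu/2$, then $Q/G\le2Q/\nu$. Otherwise $Q/G\le G<\nu/2\le2(G-\nu)^2/\nu$. By independence,
$$\mathbb E[Q/G]\le\frac{2\,\mathbb EQ+2\operatorname{Var}G}{\nu}\le\frac{4\,\mathbb E[g(\xi)^2]}{\mu}.$$

Next, $S\ln(S/\nu)\le S(S-\nu)/\nu$, and the right side has expectation $\operatorname{Var}(S)/\nu\le\mathbb E[\xi^2]/\mu$. Since $b\ge0$, Eq. (1) yields
$$\mathbb EU^*(\theta)\ge n\,\mathbb E[\xi\ln\xi]-\nu\ln\nu-\nu-\frac{\mathbb E[\xi^2]}\mu.$$
Subtracting the two bounds and dividing by $\nu$ proves (6).

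The last claim holds because $\mathbb E[\xi^2]\le K\mu$, $\mathbb E[g(\xi)^2]\le K\mu$ and $\mu\ge1$. ∎

## Appendix B: Proof of Lemma 3

The definition of $\alpha$ gives
$$\ell+\ln\alpha=(1+1/\alpha)\ln(1+\alpha)-1>0.$$
Hence $\alpha>e^{-\ell}$ and $0<D(\alpha)<\alpha$. We also have $D(\beta)=1$. As functions of $\ell$, the endpoints satisfy $\alpha'<0<\beta'$.

At $K_0$ we have $m=K_0-1>1$, and so $A(K_0-1)=\varphi(K_0-1)=\ell_0$. For $\ell=\ell_0$ this gives $\alpha=\beta=K_0-1$, and the right side of (9) equals $\ln K_0$.

For $\ell>\ell_0$ we have $\alpha<\beta$, and the right side of (9) has derivative
$$\alpha'\Big(\frac1{1+\alpha}-\frac1{D(\alpha)}\Big)+\beta'+\int_\alpha^\beta\frac{dr}{D(r)^2}>0.$$

Since $A(1/2)<0.95$, $\varphi(3)<0.95$ and $\varphi(4)>1$, every $\ell\in[0.95,1)$ has
$$1/e<\alpha<1/2,\qquad3<\beta<4.\tag{14}$$
As $\ell\to1$, the function $D$ decreases to $\varphi$, which has a double zero at $1$. The integral in (9) therefore tends to infinity. ∎

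## Appendix C: Proof of Lemma 5

Put $\epsilon=1-\ell$, so that $D=\epsilon+\varphi$. By Lemma 3, $\epsilon\to0$ as $K\to\infty$, so we may assume (14). All implied constants are absolute.

*Part 1.* Substitute $\varphi(r)=s^2/2$, where $s$ has the sign of $r-1$. This is a smooth change of variable with $r'(s)=1+r''(0)s+O(s^2)$.

The range $|s|\le1/2$ lies inside $[\alpha,\beta]$, because $\varphi(1/2)$ and $\varphi(3)$ exceed $1/8$. Outside this range $D\ge1/8$, and the contribution to the integral in (9) is $O(1)$. Inside it, the linear term of $r'$ cancels by symmetry and the remainder contributes $O(1)$. Hence
$$\ln K=\int_{-1/2}^{1/2}\frac{ds}{\epsilon+s^2/2}+O(1)=\pi\sqrt{2/\epsilon}+O(1).$$
Solving for $\epsilon$ proves Part 1.

*Part 2.* For $0\le y\le\ln\tau$, let $d(y)=D(\psi(e^y))$ and $v(y)=e^y\bar F(e^y)$. Then
$$d'=-(1-1/\psi)\,d,\qquad v'=(1-1/\psi)\,v.$$
Since $d(0)=1$, it follows that $v=(1-1/\beta)/d$.

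On $[1,1+\sqrt\epsilon]$ we have $D\le3\epsilon/2$. Therefore
$$\mu\ge\int_0^{\ln\tau}v\,dy=\Big(1-\frac1\beta\Big)\int_\alpha^\beta\frac{dr}{D(r)^2}\ge\frac{8}{27}\,\epsilon^{-3/2}.$$
By Part 1, this is at least $c\ln^3K$.

On $[1/e,4]$ we have $\varphi(r)\ge(r-1)^2/32$. Thus the derivative
$$(d^{-1/2})'=\tfrac12(1-1/\psi)\,d^{-1/2}$$
is bounded by an absolute constant. Since $d(\ln\tau)\ge\varphi(1/2)$, we obtain $v(y)=O\big((1+\ln\tau-y)^2\big)$. Consequently
$$\mathbb E\big[\min\{\xi,\tau\}^2\big]=1+2\int_0^{\ln\tau}e^yv(y)\,dy=O(\tau).$$
Part 2 follows because $\xi\le2\min\{\xi,\tau\}$ and $g(\xi)\le4\xi$.

*Part 3.* Define $t_+,t_-\in(1,\tau)$ by $\psi(t_+)=1.01$ and $\psi(t_-)=0.99$. Since $D\ge\varphi$,
$$\ln t_+\le\int_{1.01}^4\frac{dr}{\varphi(r)},\qquad\ln\frac K{t_-}\le\ln2+\int_{1/e}^{0.99}\frac{dr}{\varphi(r)}.$$
Choose $\ln M$ larger than both right sides. The claim follows because $g(t)/t$ is decreasing. ∎

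## Appendix D: Proof of Proposition 5

Let $n$ be large and put $B=n\ln^3n$, so that $\ln B=\ln n+3\ln\ln n$.

*Lower bound.* Use the prior (11) with $K=B$. By Proposition 2 and Part 2 of Lemma 5, every $F$-truthful scheme has
$$\frac{\mathbb E[U^*-U]}{\mathbb ES}\ge\ell(B)-\frac{CB}{c^2n\ln^6B}=\ell(B)-O(\ln^{-3}n).$$
Part 1 of Lemma 5 turns this into the stated bound.

*The share rule.* Let $g$ be the function (10) with $K=2MB$. Part 3 of Lemma 5 gives $2B<\tau$ and $g(2B)>B$. For large $n$ we also have $n\beta<B$. Given the reports, define a clearing price $\lambda>0$ and shares by
$$\sum_jg(\theta_j/\lambda)=B,\qquad x_i=\frac{g(\theta_i/\lambda)}B.$$

The sum is continuous and nonincreasing in $\lambda$, with limits $ng(K)>B$ and $n\beta<B$. So a solution exists. At a solution, every $\theta_j/\lambda$ is below $2B<\tau$ and at least one exceeds $1$. Since $g$ is strictly increasing on $[1,\tau]$, the solution is unique.

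Raising $\theta_i$ cannot lower $\lambda$. It therefore cannot raise any other user's share, and so cannot lower $x_i$. As $x_i\ge\beta/B$, this is a share rule.

Scaling all the valuations leaves the shares unchanged and scales $U$, $U^*$ and $S$ by the same factor. We may thus fix a profile with $\lambda=1$. Then $G=B$ and every $\theta_j<2B$. Part 3 of Lemma 5 and the monotonicity of $g$ give
$$0.99\,S\le B\le1.01\,(S+nM).$$
Hence $S\ge0.98B$ for large $n$, uniformly over profiles. With $\kappa=0.97$, it follows that
$$x_i\ge\frac{0.99\,\theta_i}B\ge\kappa w_i,\qquad\frac B{1.01}\ge\kappa S.\tag{15}$$
We will show that $\Delta_i\ge Sb(w_i)-M$ for every $i$.

*The effect of a report on the price.* Fix $i$. For $t\le\theta_i$, let $\lambda_t\le1$ be the price when user $i$ reports $t$, and put $y(t)=g(t)/B$. Then $y(t)\le x_i(t)\le x_i$. Because $g(t)/t$ is decreasing,
$$1-x_i(t)=\frac1B\sum_{j\ne i}g(\theta_j/\lambda_t)\le\frac{1-x_i}{\lambda_t}.\tag{16}$$

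Let $u_0=g(M)/B$, and suppose first that $x_i>u_0$. For $u\in(u_0,x_i)$, let $z\in(M,\theta_i)$ solve $g(z)=Bu$. Then $z\ge Bu/1.01$, and $y(t)<u$ for all $t<z$.

If $x_i(t)\le u$, then $t\le\lambda_tz$, and (16) gives $t\le z(1-x_i)/(1-u)$. So the set $\{t:y(t)<u<x_i(t)\}$ contains the interval $\big(z\frac{1-x_i}{1-u},z\big)$, whose length is $z\frac{x_i-u}{1-u}$.

Write $\ln(x_i(t)/y(t))=\int_{y(t)}^{x_i(t)}du/u$ and exchange the order of integration. This yields
$$\int_0^{\theta_i}\ln\frac{x_i(t)}{y(t)}\,dt\ge\frac B{1.01}\int_{u_0}^{x_i}\frac{x_i-u}{1-u}\,du .$$
The last integrand is at most $1$, and its integral over $[0,x_i]$ is $b(x_i)$. Since $Bu_0\le1.01M$,
$$\int_0^{\theta_i}\ln\frac{x_i(t)}{y(t)}\,dt\ge\frac{B\,b(x_i)}{1.01}-M.\tag{17}$$
If $x_i\le u_0$, then (17) holds as well, because its right side is nonpositive.

*The bound on $\Delta_i$.* Since $g(t)/t$ is decreasing, $x_i(t)\ge y(t)\ge x_it/\theta_i$. Thus $\frac12\int_0^{\theta_i}x_i(t)\,dt\ge\theta_ix_i/4$. Together with (15) and (17), this gives
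$$\Delta_i\ge S\Big[\kappa\,b(\kappa w_i)+\frac\kappa4w_i^2\Big]-M.$$
By the series in (2), for $0\le w\le1$,
$$b(w)-\kappa\,b(\kappa w)=\sum_{k\ge2}\frac{(1-\kappa^{k+1})w^k}{k(k-1)}\le\big(1-\kappa\,b(\kappa)\big)w^2.$$
Here $1-\kappa b(\kappa)<0.17<\kappa/4$. Hence $\Delta_i\ge Sb(w_i)-M$.

*Conclusion.* By Lemma 4 and (14), $R(t)\le\ell(K)t+4$ on $(0,K]$. Eq. (4) now gives
$$\frac{U^*-U}S\le\ell(2MB)+\frac{n(M+4)}{0.98B}.$$
By Part 1 of Lemma 5, the right side equals $1-2\pi^2/\ln^2B+O(\ln^{-3}n)$. ∎

## References

[1] L. Canzian, Y. Xiao, M. Zorzi, and M. van der Schaar, "Pricing and intervention in slotted-Aloha: Technical report," arXiv:1211.3677, 2012.

[2] J. Park and M. van der Schaar, "Stackelberg contention games in multiuser networks," *EURASIP J. Adv. Signal Process.*, article 305978, 2009.

[3] J. Park and M. van der Schaar, "The theory of intervention games for resource sharing in wireless communications," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 1, 2012.

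[4] L. Canzian, Y. Xiao, W. Zame, M. Zorzi, and M. van der Schaar, "Designing information revelation and intervention with an application to flow control," arXiv:1207.4044, 2012.

[5] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. ACM STOC*, 2008, pp. 75–84.

[6] T. Ezra, D. Schoepflin, and A. Shaulker, "Multi-parameter mechanisms for consumer surplus maximization," arXiv:2402.16972, 2024.

[7] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division," in *Proc. ACM EC*, 2013.

[8] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.

[9] D. Bergemann, T. Heumann, and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[10] N. G. de Bruijn, "Carleman's inequality for finite series," *Indag. Math.*, vol. 25, pp. 505–514, 1963.
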